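\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Lt}{\widetilde{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A diagonal criterion for reproducing properties in RKHS, with exact conditions for derivative and integral operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

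\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Nous montrons que la propriété reproduisante d'un opérateur différentiel $L$ se lit sur la diagonale du noyau $K$. Toute fonction $f$ du RKHS est continue ainsi que $Lf$ si et seulement si c'est le cas des sections $K(\cdot,y)$ et si les fonctions $K(x,x)$ et $L_yL_xK(x,y)|_{y=x}$ sont localement bornées. L'existence de la dérivée croisée hors de la diagonale n'est pas supposée. En revanche, nous construisons un noyau dont la dérivée croisée existe partout et s'annule sur la diagonale, et dont le RKHS contient une fonction nulle part dérivable. Enfin, dans un RKHS séparable, le mean embedding existe si et seulement si le noyau est dominé par un noyau absolument intégrable.
\end{abstract}

\renewcommand{\abstractname}{Abstract}
\begin{abstract}
We show that the reproducing property of a differential operator $L$ can be read off the diagonal of the kernel $K$. Every function $f$ of the RKHS is continuous together with $Lf$ if and only if this holds for the sections $K(\cdot,y)$ and the two functions $K(x,x)$ and $L_yL_xK(x,y)|_{y=x}$ are locally bounded. The cross derivative is not assumed to exist off the diagonal. The proof replaces the double limit of the Loève criterion by an iterated limit. It also characterizes the RKHS of $C^m$ functions and the Sobolev regularity of Gaussian paths. The hypotheses cannot be dropped: we construct a kernel whose cross derivative exists everywhere and vanishes on the diagonal, and whose RKHS contains a nowhere differentiable function. Finally, in a separable RKHS the mean embedding exists if and only if the kernel is dominated by an absolutely integrable kernel.
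\end{abstract}

\section*{Introduction}

When a function is learned from derivatives, from residuals of a differential equation or from averages, the estimator is commonly a minimizer of
\[
\sum_{i=1}^n (Lh(x_i)-y_i)^2+\lambda\|h\|^2
\]
over a reproducing kernel Hilbert space (RKHS) $\HS$ of functions on a set $\X$, with kernel $K$. The representer theorem reduces this to linear algebra, provided that the operator $L$ has the reproducing property
\begin{equation}\label{eq:rep}
\forall x\in\X,\ \exists \Lt(x)\in\HS,\ \forall f\in\HS:\qquad Lf(x)=\langle f,\Lt(x)\rangle .
\end{equation}
Write $L^\ell$ and $L^r$ for the action of $L$ on the first and on the second variable. If \eqref{eq:rep} holds, then $\Lt(x)=L^\ell K(x,\cdot)$, and its squared norm is
\[
q(x)=L^rL^\ell K(x,x).
\]
This is the function that one computes in practice: apply $L$ to one variable, then to the other, and set the two equal. We ask whether this computation is enough to certify \eqref{eq:rep}.

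For the identity operator there is a classical model. The space $\HS$ consists of continuous functions if and only if the sections $K(\cdot,y)$ are continuous and $K(x,x)$ is locally bounded \cite{Schwartz}. For the derivative, the criteria that we know of ask for more than the diagonal. The kernel is of class $C^2$ in \cite{Zhou}. Its cross derivative is continuous on $\X\times\X$ in \cite[Cor.~4.36]{SC} and \cite{SS}, and it is separately continuous and locally bounded on $\X\times\X$ in characterizations of the type given in \cite{Schwartz,Barp}. Results on the propagation of regularity, such as \cite{BPO}, start from smoothness on an open neighborhood of the diagonal.

Our starting point is the work of El-Boukkouri, Garnier and Roustant \cite{EGR}. They write $L$ as a limit of finite combinations $L_n$ of point evaluations. By the Loève criterion, the representers of $L_n$ converge in $\HS$ exactly when $L_n^\ell L_m^rK(x,x)$ has a double limit. They deduce \eqref{eq:rep} for the derivative when $K$ is $C^1$ and its cross derivative is continuous near the diagonal. They also point out that the existence of $q(x)$ gives only an iterated limit, and that the continuity assumption is sometimes left out, for instance in \cite{CL,GG}. Whether the diagonal alone can suffice is left undecided there.

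One is tempted to bound the cross derivative at $(x,y)$ by $\sqrt{q(x)q(y)}$. This would be circular. The cross derivative of a kernel need not be positive semidefinite, and $q$ can even be negative (Example~\ref{ex:point}).

Our main result is that the diagonal is nevertheless sufficient. Theorem~\ref{thm:main} shows that an iterated limit which is bounded, or whose square root is integrable, controls the norms of the approximate representers. This gives necessary and sufficient conditions for $\HS\subset C^m(\X)$ (Theorem~\ref{thm:Cm}) and for the reproducing property of an arbitrary differential operator with continuous output (Theorem~\ref{thm:L}). For the first derivative on an interval, if the sections of $K$ are $C^1$ and $q$ exists at every point, the results are as follows, with $q_+=\max(q,0)$.
\begin{center}
\begin{tabular}{ll}
\hline
Condition on $q$ & Conclusion\\
\hline
none & \eqref{eq:rep} holds on a dense open set\\
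$\sqrt{q_+}$ locally integrable & \eqref{eq:rep} holds at almost every point\\
$q$ locally bounded & equivalent to $\HS\subset C^1$; \eqref{eq:rep} holds everywhere\\
$q$ continuous & equivalent to a continuous cross derivative on $\X\times\X$\\
\hline
\end{tabular}
\end{center}

We then show that these statements are sharp. For a $C^1$ kernel whose cross derivative exists everywhere, \eqref{eq:rep} can fail on a set of positive measure (Example~\ref{ex:cantor}). If the sections are only differentiable, it can fail at every point although $q\equiv0$ (Theorem~\ref{thm:nowhere}).

We end with the mean embedding, for which absolute integrability of $K$ is a sufficient condition \cite{CDT,Barp,EGR}. We prove that it becomes necessary once $K$ may be replaced by a larger kernel (Theorem~\ref{thm:mean}). Replacing $K$ by another kernel of the same space is not enough (Example~\ref{ex:hadamard}).

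\section{A diagonal criterion for linear operators}\label{sec:abstract}

All spaces are real, and a kernel is a symmetric positive semidefinite function. We write $K\preceq K'$ if $K'-K$ is a kernel, and $(f\otimes g)(x,y)=f(x)g(y)$. We use the following facts from \cite{Aronszajn}. The sections of $K$ span a dense subspace of $\HS$. A function $f$ lies in $\HS$ with $\|f\|\le c$ if and only if $f\otimes f\preceq c^2K$. The RKHS of $K$ is contained in that of $K'$ if and only if $K\preceq cK'$ for some $c>0$.

In Sections~\ref{sec:abstract} and~\ref{sec:derivative}, $\X$ is an open subset of $\R^d$. A \emph{ball} is an open ball whose closure lies in $\X$, and $|B|$ is its volume. The notation $B\to x$ means that $B$ contains $x$ and that its radius tends to $0$.

\subsection{Main result}

At the outset, $L$ is defined only on a dense subspace of $\HS$, for instance on the span of the sections. What we assume is that its local averages have representers.

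\begin{definition}\label{def:scheme}
Let $\HS_0$ be a dense subspace of a Hilbert space $\HS$, and let $L:\HS_0\to C(\X)$ be linear. An \emph{averaging scheme} for $L$ assigns to each ball $B$ a probability density $\rho_B$ and a vector $u_B\in\HS_0$ such that $\rho_B\le C_0|B|^{-1}\mathbf 1_B$, with $C_0$ independent of $B$, and
\begin{equation}\label{eq:scheme}
\forall f\in\HS_0:\qquad \int Lf\,\rho_B=\langle f,u_B\rangle .
\end{equation}
The \emph{diagonal function} of the scheme is
\[
q(x)=\limsup_{B\to x}\,Lu_B(x)\in[-\infty,+\infty],
\]
and we put $\sigma=\sqrt{q_+}$. A point $x$ is \emph{regular} if $\limsup_{B\to x}\|u_B\|<\infty$.
\end{definition}

The basic example is $Lf=f'$, with $B=(a,b)$, $\rho_B$ uniform, and
\[
u_B=\frac{K(b,\cdot)-K(a,\cdot)}{b-a}.
\]
The function $q$ is Borel, as a decreasing limit of lower semicontinuous functions. Since $Lu_B$ is continuous, \eqref{eq:scheme} gives
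\[
q(x)=\limsup_{B\to x}\ \lim_{B'\to x}\ \langle u_B,u_{B'}\rangle .
\]
So $q$ is the iterated version of the double limit in the Loève criterion.

\begin{lemma}\label{lem:regular}
If $x$ is regular, then $u_B$ converges weakly, as $B\to x$, to a vector $\Lt(x)\in\HS$ such that
\[
Lf(x)=\langle f,\Lt(x)\rangle\quad(f\in\HS_0),\qquad \|\Lt(x)\|^2=q(x).
\]
In particular $\sigma(x)\le\limsup_{B\to x}\|u_B\|$. If equality holds, the convergence is in norm.
\end{lemma}

\begin{proof}
For $f\in\HS_0$ we have $\langle f,u_B\rangle\to Lf(x)$, by \eqref{eq:scheme} and the continuity of $Lf$. As $\|u_B\|$ stays bounded and $\HS_0$ is dense, $u_B$ has a weak limit $\Lt(x)$, which represents $f\mapsto Lf(x)$ on $\HS_0$. Since $u_B\in\HS_0$,
\[
Lu_B(x)=\langle u_B,\Lt(x)\rangle\longrightarrow\|\Lt(x)\|^2 .
\]
The last two assertions are standard properties of weak convergence in Hilbert spaces.
\end{proof}

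\begin{theorem}\label{thm:main}
Consider an averaging scheme. Assume that $q<+\infty$ outside a set $S$ which is a countable union of closed sets of measure zero.
\begin{itemize}
\item[(a)] The regular points contain a dense open subset of $\X$.
\item[(b)] If $\sigma$ is locally integrable, then for every ball $B$,
\begin{equation}\label{eq:main}
\|u_B\|\le\int\sigma\,\rho_B .
\end{equation}
At every Lebesgue point $x$ of $\sigma$, the vectors $u_B$ converge in norm to $\Lt(x)$, so that the double limit of $\langle u_B,u_{B'}\rangle$ exists and equals $q(x)$.
\item[(c)] If $q$ is locally bounded from above, then every point is regular, and
\[
\forall x\in\X,\ \forall f\in\HS_0:\qquad |Lf(x)|\le\sigma(x)\,\|f\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $S=\bigcup_{n\ge0}S_n$, with $S_n$ closed and of measure zero.

We begin with (b). Fix a ball $B_0$ and $\varepsilon>0$. By the Vitali--Carathéodory theorem \cite[Thm~2.25]{Rudin}, there is a lower semicontinuous function $v:B_0\to(0,+\infty]$ such that
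\[
v>\sigma\ \text{ on }B_0\setminus S,\qquad \int_{B_0}(v-\sigma)\le\varepsilon .
\]
Call a ball $B\subset B_0$ \emph{bad} if $\|u_B\|>\int v\rho_B$. We show that $B_0$ is not bad.

Suppose that it is. We construct a nested sequence of bad balls. Given a bad ball $B_n$, put $f=u_{B_n}/\|u_{B_n}\|\in\HS_0$. By \eqref{eq:scheme},
\[
\int (Lf-v)\,\rho_{B_n}=\|u_{B_n}\|-\int v\rho_{B_n}>0 .
\]
Hence $Lf>v$ on a subset of $B_n$ of positive measure. Choose in this subset a Lebesgue point $\xi$ of $v$ with $\xi\notin S_n$. The bound on $\rho_B$ and the continuity of $Lf$ give
\[
\int(Lf-v)\,\rho_B\longrightarrow Lf(\xi)-v(\xi)>0\qquad(B\to\xi).
\]
So there is a ball $B_{n+1}$, centered at $\xi$ and of radius at most $2^{-n}$, such that
\[
\overline{B_{n+1}}\subset B_n\setminus S_n,\qquad Lf>v(\xi)\ \text{ on }B_{n+1},\qquad \int(Lf-v)\,\rho_{B_{n+1}}>0 .
\]
This ball is bad, because
\[
\|u_{B_{n+1}}\|\ge\langle f,u_{B_{n+1}}\rangle=\int Lf\,\rho_{B_{n+1}}>\int v\,\rho_{B_{n+1}} .
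\]
Moreover, $\|u_{B_n}\|$ and $v(\xi)$ are both at least $\inf_{B_n}v$. Therefore
\begin{equation}\label{eq:nested}
Lu_{B_n}=\|u_{B_n}\|\,Lf\ge\Big(\inf_{B_n}v\Big)^2\qquad\text{on }B_{n+1}.
\end{equation}
The balls $B_n$ have a common point $x$, and $x\notin S$. Inequality \eqref{eq:nested} holds at $x$ for every $n$. As $v$ is lower semicontinuous, we obtain
\[
q(x)\ge v(x)^2>\sigma(x)^2\ge q(x),
\]
a contradiction.

Thus $\|u_{B_0}\|\le\int v\rho_{B_0}\le\int\sigma\rho_{B_0}+C_0\varepsilon/|B_0|$, and \eqref{eq:main} follows by letting $\varepsilon\to0$. At a Lebesgue point $x$ of $\sigma$, the right-hand side of \eqref{eq:main} tends to $\sigma(x)$ as $B\to x$. Lemma~\ref{lem:regular} then gives convergence in norm. This proves (b).

Statement (c) follows from \eqref{eq:main} and Lemma~\ref{lem:regular}.

For (a), it is enough to show that every ball $B_0$ contains a ball $U$ with $\sup_{B\subset U}\|u_B\|<\infty$. Suppose that this fails for some $B_0$. Given a ball $B_n\subset B_0$, we can then find a ball $B_n'\subset B_n\setminus S_n$, of radius at most $2^{-n}$, such that
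\[
\int Lu_{B_n'}\,\rho_{B_n'}=\|u_{B_n'}\|^2>n .
\]
By continuity, $Lu_{B_n'}>n$ on some ball $B_{n+1}$ whose closure lies in $B_n'$. The common point $x$ of all these balls is outside $S$ and satisfies $q(x)=+\infty$, which is excluded.
\end{proof}

\begin{remark}
The semicontinuous majorant is borrowed from the classical proof that an everywhere differentiable function with an integrable derivative is absolutely continuous \cite[Thm~7.21]{Rudin}. The argument here rests on using $u_B$ twice, as the representer of an average and as a function to which $L$ is applied.
\end{remark}

\section{Reproducing property for differential operators}\label{sec:derivative}

\subsection{Partial derivatives}

Fix $m\ge1$. Let $E$ be a finite set of nonzero vectors such that the directional derivatives $\partial_e^m$, $e\in E$, span the homogeneous constant coefficient operators of order $m$. Such sets exist by polarization, and for $m=1$ any basis will do. When the sections of $K$ are of class $C^m$, we put
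\[
q_e(x)=\frac{d^m}{dt^m}\Big|_{t=0}\left(\frac{d^m}{ds^m}\Big|_{s=0}K(x+se,x+te)\right),
\]
provided that the outer derivative exists at $t=0$. No joint continuity or boundedness of $K$ is assumed in the next theorem.

\begin{theorem}\label{thm:Cm}
Let $\HS$ be a RKHS on $\X$ with kernel $K$.
\begin{itemize}
\item[(a)] We have $\HS\subset C^m(\X)$ if and only if the sections of $K$ are of class $C^m$ and each $q_e$, $e\in E$, exists on $\X$ and is locally bounded from above. In that case, for $|\alpha|\le m$ and $x\in\X$, the function $\partial_x^\alpha K(x,\cdot)$ is in $\HS$, and
\[
\forall f\in\HS:\qquad \partial^\alpha f(x)=\langle f,\partial_x^\alpha K(x,\cdot)\rangle .
\]
The representer of $f\mapsto\partial_e^mf(x)$ has squared norm $q_e(x)$.
\item[(b)] The following conditions are equivalent:
\begin{itemize}
\item[(i)] the sections of $K$ are of class $C^m$ and each $q_e$, $e\in E$, exists and is continuous on $\X$;
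\item[(ii)] the map $x\mapsto K(x,\cdot)$ is of class $C^m$ from $\X$ to $\HS$;
\item[(iii)] the derivatives $\partial_y^\beta\partial_x^\alpha K$, $|\alpha|,|\beta|\le m$, exist and are continuous on $\X\times\X$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $\HS\subset C^m(\X)$. The inclusion is continuous by the closed graph theorem. So $f\mapsto\partial^\alpha f(x)$ has a representer, whose norm is locally bounded in $x$. Testing against the sections shows that this representer is $\partial_x^\alpha K(x,\cdot)$. The representer of $f\mapsto\partial_e^mf(x)$ is itself of class $C^m$. Applying the functional to it shows that $q_e(x)$ exists and equals its squared norm.

For the converse, let $\HS_0$ be the span of the sections. Let $V$ be a ball, and choose $M\ge0$ with $q_e\le M^2$ on $V$ for all $e\in E$. Fix $x\in V$ and $e\in E$. On the interval $I=\{t:x+te\in V\}$, consider the operator
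\[
Lf(t)=\partial_e^mf(x+te),\qquad f\in\HS_0 .
\]
For $B=(a,a+mh)$ with closure in $I$, put
\[
u_B=h^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj K\big(x+(a+jh)e,\cdot\big)\in\HS_0 .
\]
Let $\rho_B$ be the density of $a+h(U_1+\dots+U_m)$, where the $U_i$ are independent and uniform on $(0,1)$. Then $\rho_B\le m|B|^{-1}\mathbf 1_B$, and \eqref{eq:scheme} is the integral formula for a finite difference of order $m$. So we have an averaging scheme.

To compute its diagonal function, fix $t\in I$, and let $\gamma(s)$ be the value at $x+te$ of $\partial_e^m[K(\cdot,x+se)]$. Then
\[
Lu_B(t)=h^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj\gamma(a+jh).
\]
By assumption, $\gamma$ is $m$ times differentiable at $t$, with $\gamma^{(m)}(t)=q_e(x+te)$. If $t\in B$, all the nodes $a+jh$ are within $mh$ of $t$. The Taylor--Young formula at $t$ therefore gives $Lu_B(t)\to q_e(x+te)$ as $B\to t$.

Theorem~\ref{thm:main}(c) now yields $|\partial_e^mf(x)|\le M\|f\|$ for all $x\in V$ and $f\in\HS_0$. By the choice of $E$, all the derivatives of order $m$ of $f$ are bounded on $V$ by a constant times $\|f\|$. Choose finitely many points $z_i\in V$ on which no nonzero polynomial of degree less than $m$ vanishes identically. Taylor's formula gives
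\[
\|f\|_{C^m(V)}\le C\Big(\max_{|\alpha|=m}\sup_V|\partial^\alpha f|+\max_i|f(z_i)|\Big)\le C'\|f\|,\qquad f\in\HS_0 .
\]
If $f_n\in\HS_0$ tends to $f$ in $\HS$, then $(f_n)$ is a Cauchy sequence for the norm of $C^m(V)$ and tends to $f$ pointwise. Hence $f$ is of class $C^m$ on $V$. This proves (a).

In (b), the implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate. Assume (i), and put $\Phi_\alpha(x)=\partial_x^\alpha K(x,\cdot)$. By (a), the representer of $f\mapsto\partial_e^mf(x)$ is weakly continuous in $x$. Its norm $\sqrt{q_e(x)}$ is continuous, so it is continuous in norm. Hence $\Phi_\alpha$ is continuous in norm for $|\alpha|=m$. If $|\alpha|<m$ and $e_j$ is a coordinate vector, then for small $t$,
\[
\Phi_\alpha(x+te_j)-\Phi_\alpha(x)=\int_0^t\Phi_{\alpha+e_j}(x+se_j)\,ds,
\]
as one sees by testing against $f\in\HS$. Descending induction on $|\alpha|$ gives (ii).
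\end{proof}

\begin{remark}
Let $d=m=1$, and assume only that the sections are $C^1$ and that $q$ exists everywhere. At a regular point $x$ we have $|f(b)-f(a)|\le C\|f\|(b-a)$ for $a<x<b$ close to $x$. For $f\in\HS_0$ we may let $a$ or $b$ tend to $x$. So the one-sided difference quotients at $x$ are uniformly bounded functionals on $\HS$. They converge on $\HS_0$, hence on $\HS$. Thus every $f\in\HS$ is differentiable at $x$, with $f'(x)=\langle f,\Lt(x)\rangle$. The first two lines of the table in the introduction now follow from Theorem~\ref{thm:main}(a) and (b).
\end{remark}

\subsection{General differential operators}

We now consider an operator and its formal adjoint,
\[
L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha,\qquad L^*\varphi=\sum_{|\alpha|\le m}(-1)^{|\alpha|}\partial^\alpha(a_\alpha\varphi),\qquad a_\alpha\in C^{|\alpha|}(\X).
\]
No ellipticity is required. For a locally integrable $f$, $Lf$ denotes the distribution $\varphi\mapsto\int fL^*\varphi$. Let $C_L(\X)$ be the space of continuous functions $f$ for which $Lf$ is a continuous function. We will use the following condition:
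\begin{equation}\label{eq:S}
K(\cdot,y)\in C_L(\X)\ \text{ for all }y\in\X,\quad\text{and }x\mapsto K(x,x)\text{ is locally bounded.}
\end{equation}
Under \eqref{eq:S}, convergence in $\HS$ implies locally uniform convergence, so that $\HS\subset C(\X)$. For a test function $\varphi$, the functional $f\mapsto\int fL^*\varphi$ is then bounded on $\HS$, with representer
\[
u_\varphi(x)=\int K(x,y)L^*\varphi(y)\,dy .
\]
Fix a smooth probability density with compact support in the unit ball. Let $\rho_B$ be its copy rescaled to $B$, and put $u_B=u_{\rho_B}$. The function
\[
L^\ell K(x,y)=L[K(\cdot,y)](x)=\lim_{B\to x}u_B(y)
\]
is continuous in $x$ and Borel in $y$, hence jointly Borel.

\begin{definition}
Assume \eqref{eq:S}. We say that $q_L(x)$ is defined if $L^\ell K(x,\cdot)$ is bounded in a neighborhood of $x$, and we then put
\[
q_L(x)=\limsup_{B\to x}\int L^\ell K(x,y)\,L^*\rho_B(y)\,dy,\qquad \sigma_L(x)=\sqrt{q_L(x)_+}.
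\]
\end{definition}

This is the usual $L^rL^\ell K(x,x)$ whenever $L^\ell K(x,\cdot)$ is $m$ times differentiable at $x$. Indeed, let $T$ be its Taylor polynomial of order $m$ at $x$, and let $r$ be the radius of $B$. Since $\|L^*\rho_B\|_{L^1}=O(r^{-m})$, the integral equals $\int LT\,\rho_B+o(1)$, which tends to $LT(x)$. The more general definition is needed for an equivalence, because a function of $C_L(\X)$ need not be $m$ times differentiable.

\begin{theorem}\label{thm:L}
Let $\HS$ be a RKHS on $\X$ with kernel $K$.
\begin{itemize}
\item[(a)] We have $\HS\subset C_L(\X)$ if and only if \eqref{eq:S} holds and $q_L$ is defined everywhere and locally bounded from above. In that case, for every $x\in\X$,
\begin{equation}\label{eq:Lrep}
L^\ell K(x,\cdot)\in\HS,\qquad\|L^\ell K(x,\cdot)\|^2=q_L(x),
\end{equation}
and $Lf(x)=\langle f,L^\ell K(x,\cdot)\rangle$ for all $f\in\HS$.
\item[(b)] Assume \eqref{eq:S} and that $L^\ell K$ is locally bounded on $\X\times\X$; both hold if $K$ is of class $C^m$. If $q_L<+\infty$ everywhere and $\sigma_L$ is locally integrable, then \eqref{eq:Lrep} holds for almost every $x$. For every $f\in\HS$, the distribution $Lf$ is the locally integrable function $x\mapsto\langle f,L^\ell K(x,\cdot)\rangle$.
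\end{itemize}
\end{theorem}

\begin{proof}
If $\HS\subset C_L(\X)$, then \eqref{eq:S} holds by the Banach--Steinhaus theorem. We may therefore assume \eqref{eq:S} throughout. We first establish two local statements.

\emph{Step 1. Let $\Omega\subset\X$ be an open set on which $Lf$ is continuous for every $f\in\HS$. Then $q_L$ is defined and locally bounded on $\Omega$, and the formulas in (a) hold for $x\in\Omega$.}

The pairs $(\rho_B,u_B)$ form an averaging scheme on $\Omega$, with $\HS_0=\HS$. If $V\subset\Omega$ is compact and $B\subset V$, then $|\langle f,u_B\rangle|\le\sup_V|Lf|$. By the Banach--Steinhaus theorem, $\sup_{B\subset V}\|u_B\|<\infty$. Lemma~\ref{lem:regular} provides representers $\Lt(x)$, locally bounded on $\Omega$, and testing against the sections gives $\Lt(x)=L^\ell K(x,\cdot)$. This function is continuous, so $q_L(x)$ is defined. Finally,
\[
\int L^\ell K(x,y)L^*\rho_B(y)\,dy=\langle\Lt(x),u_B\rangle\longrightarrow\|\Lt(x)\|^2 .
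\]

\emph{Step 2. Let $U\subset\X$ be an open set such that $L^\ell K$ is locally bounded on $U\times U$. Put $\HS_0=\{f\in\HS:f|_U\in C_L(U)\}$. Then $(\rho_B,u_B)$ is an averaging scheme on $U$, with diagonal function $q_L$.}

The space $\HS_0$ contains all the sections, so it is dense. Identity \eqref{eq:scheme} is the definition of the distribution $Lf$. For a ball $B$ with closure in $U$, Fubini's theorem shows that the distribution $Lu_B$ is given on $U$ by
\[
Lu_B(x)=\int L^\ell K(x,y)L^*\rho_B(y)\,dy .
\]
The right-hand side is continuous by dominated convergence. Hence $u_B\in\HS_0$, and the diagonal function is $q_L$.

\emph{Step 3. Proof of (a).} Step~1 with $\Omega=\X$ gives the necessity of the conditions and the formulas. Conversely, assume that $q_L$ is defined everywhere and locally bounded from above. Let $\Omega$ be the largest open set on which $Lf$ is continuous for every $f\in\HS$, and suppose that $F=\X\setminus\Omega$ is not empty. Put
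\[
F_n=\big\{x\in F:\ |L^\ell K(x,y)|\le n\ \text{ for all }y\in\X\text{ with }|y-x|<1/n\big\}.
\]
These sets cover $F$, because $q_L$ is defined everywhere. They are closed in $F$, because $L^\ell K$ is continuous in $x$. By Baire's theorem, there are an integer $n$ and a ball $U$ of diameter less than $1/n$ such that $\emptyset\ne F\cap U\subset F_n$.

Let $x,y\in U$. If $x\in F$, then $|L^\ell K(x,y)|\le n$. If $x\notin F$, Step~1 gives
\[
|L^\ell K(x,y)|^2\le q_L(x)K(y,y).
\]
So $L^\ell K$ is bounded on $U\times U$. By Step~2 and Theorem~\ref{thm:main}(c), we have $\sup_U|Lf|\le C\|f\|$ for $f\in\HS_0$. If $f_k\in\HS_0$ tends to $f$ in $\HS$, then both $f_k$ and $Lf_k$ converge uniformly on $U$. Hence $Lf$ is continuous on $U$. This shows that $U\subset\Omega$, which contradicts $F\cap U\ne\emptyset$.

\emph{Step 4. Proof of (b).} Apply Step~2 with $U=\X$. By Theorem~\ref{thm:main}(b), almost every point is regular, and Lemma~\ref{lem:regular} gives \eqref{eq:Lrep} at such points. Let $f_k\in\HS_0$ tend to $f$ in $\HS$. Then $Lf_k$ tends to $Lf$ as a distribution, and
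\[
|Lf_k(x)-\langle f,\Lt(x)\rangle|\le\sigma_L(x)\|f_k-f\|
\]
almost everywhere. The conclusion follows, since $\sigma_L$ is locally integrable.
\end{proof}

The use of Baire's theorem in Step~3 follows the pattern of the proof of the Looman--Menchoff theorem \cite{Saks}.

Theorem~\ref{thm:L} has a counterpart for sample paths. Henderson, Noble and Roustant \cite{HNR} proved that a second-order field solves $LZ=0$ if and only if every section of its covariance does. The Sobolev regularity of paths is studied in \cite{Scheuerer} under mean square differentiability. For Gaussian fields it is characterized in \cite{Henderson} through weak cross derivatives on $\X\times\X$ and their integral operators. These works allow rougher covariances. For a covariance of class $C^m$, we can decide both questions from the diagonal.

\begin{corollary}\label{cor:paths}
Let $Z$ be a measurable centered second-order random field on $\X$. Assume that its covariance $K$ is of class $C^m$ and that $q_L<+\infty$ everywhere.
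\begin{itemize}
\item[(a)] $LZ=0$ almost surely if and only if $q_L=0$ almost everywhere.
\item[(b)] If $Z$ is Gaussian and $1\le p<\infty$, then $LZ\in L^p(\X)$ almost surely if and only if $\sigma_L\in L^p(\X)$.
\end{itemize}
\end{corollary}

\begin{proof}
The paths of $Z$ are almost surely locally integrable, and $\HS$ is separable. Let $W$ be the linear isometry from $\HS$ to the square integrable random variables that sends $K(x,\cdot)$ to $Z(x)$. For each test function $\varphi$, we have $\int ZL^*\varphi=W(u_\varphi)$ almost surely.

Assume that $\sigma_L$ is locally integrable. By Theorem~\ref{thm:L}(b), $\Lt$ is locally Bochner integrable and $u_\varphi=\int\Lt\varphi$. Let $Y$ be a jointly measurable version of $x\mapsto W(\Lt(x))$. Then $\int ZL^*\varphi=\int Y\varphi$ almost surely. Using a countable dense family of test functions, we get $LZ=Y$ almost surely. As $\E\,Y(x)^2=q_L(x)$ for almost every $x$, the two conditions are sufficient.

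If $LZ=0$ almost surely, then $u_B=0$ for all $B$, and so $q_L=0$. If $Z$ is Gaussian and $Y=LZ$ lies in $L^p(\X)$ almost surely, then $Y$ is a Gaussian random element of $L^p(\X)$. By Fernique's theorem \cite{Bogachev}, $\E\|Y\|_{L^p}<\infty$, so that $w=\sqrt{\pi/2}\;\E|Y|$ is in $L^p(\X)$. Moreover,
\[
\|u_B\|=\sqrt{\pi/2}\;\E\Big|\int Y\rho_B\Big|\le\int w\rho_B .
\]
Lemma~\ref{lem:regular} gives $\sigma_L\le w$ at the Lebesgue points of $w$.
\end{proof}

\subsection{Sharpness of the assumptions}

From now on $\X=\R$ and $q(x)=\partial_y\partial_xK(x,y)|_{y=x}$. The first example shows that the existence of $q$ is not sufficient for the reproducing property, and that the Loève criterion is not necessary.

\begin{example}[Negative cross derivative on the diagonal]\label{ex:point}
For $\beta>0$, put $K_\beta(0,0)=0$ and
\[
K_\beta(x,y)=\frac{x^3y^3}{(x^2+y^2)^\beta}=\frac1{\Gamma(\beta)}\int_0^\infty\phi_t(x)\phi_t(y)\,t^{\beta-1}dt,\qquad\phi_t(x)=x^3e^{-tx^2}.
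\]
This is a kernel. It is smooth away from the origin and homogeneous of degree $6-2\beta$, so it is of class $C^1$ when $\beta<5/2$. Since $\partial_xK_\beta(0,y)=0$ for all $y$, its cross derivative exists everywhere and vanishes at the origin.

Let $\psi(x)=xe^{-x^2}=\int_1^\infty\phi_t(x)\,dt$. As $\int_1^\infty t^{-5/4}dt=4$, the Cauchy--Schwarz inequality gives $\psi\otimes\psi\preceq4\Gamma(9/4)K_{9/4}\preceq8K_{9/4}$. Hence
\[
K(x,y)=\frac{8x^3y^3}{(x^2+y^2)^{9/4}}-xy\,e^{-x^2-y^2}
\]
is a $C^1$ kernel. Its cross derivative exists everywhere, and $q(0)=-1$. Since $K(0,\cdot)=0$ and $K(h,h)/h^2\to\infty$ as $h\to0$, the Banach--Steinhaus theorem shows that some function of its RKHS is not differentiable at $0$.

For the kernel $K_2$, the function $q$ is bounded by homogeneity, so Theorem~\ref{thm:Cm} gives the derivative reproducing property everywhere. Yet the difference quotients $K_2(h,\cdot)/h$ at $0$ have norm $1/2$ and tend weakly to $0$. They do not converge in norm, so the Loève criterion fails at $0$.
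\end{example}

The next example shows that local integrability of $\sqrt{q_+}$ cannot be replaced by that of a smaller power.

\begin{example}[Failure on a set of positive measure]\label{ex:cantor}
Let $0<\varepsilon<1$. Construct a Cantor set $F\subset[0,1]$ by removing, at stage $n\ge1$, a central open interval of length $\varepsilon3^{-n}$ from each of the $2^{n-1}$ remaining intervals. Then $|F|=1-\varepsilon$. In each gap of stage $n$, place a rescaled copy of a fixed smooth nonnegative bump, with height $n^22^{-n}$. Let $f_n$ be the sum of these bumps, and put
\[
K=\sum_{n\ge1}f_n\otimes f_n .
\]
We have $\|f_n'\|_\infty\le Cn^2(3/2)^n$, so $\sum_n\|f_n'\|_\infty\|f_n\|_\infty<\infty$ and $K$ is of class $C^1$. For fixed $x$, the series $\partial_xK(x,y)=\sum_nf_n'(x)f_n(y)$ has at most one nonzero term. The cross derivative therefore exists everywhere, and for $0<p<1$,
\[
\int q^{p/2}\le C\sum_nn^{2p}(3/2)^{np}(2/3)^n<\infty .
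\]
The function $f=\sum_nf_n/n$ is in $\HS$ and vanishes on $F$. Every $x\in F$ is within $2^{1-n}$ of a point where $f=n2^{-n}$. So $f$ is differentiable at no point of $F$.
\end{example}

It remains to examine the continuity of the derivatives of the sections. Without it, all the conclusions of Theorem~\ref{thm:main} fail.

\begin{theorem}\label{thm:nowhere}
There is a bounded Lipschitz kernel $K$ on $\R$ with the following properties.
\begin{itemize}
\item[(a)] The derivatives $\partial_xK$, $\partial_yK$, $\partial_y\partial_xK$ and $\partial_x\partial_yK$ exist at every point of $\R^2$, and the last two are equal.
\item[(b)] The cross derivative vanishes at every point of the diagonal.
\item[(c)] The RKHS of $K$ contains a nowhere differentiable function. In particular, a process with covariance $K$ is nowhere differentiable in quadratic mean.
\end{itemize}
\end{theorem}

Pathologies of mixed derivatives of general functions go back to Tolstov \cite{Tolstov}. The difficulty here is to keep $K$ positive semidefinite. We will need the following classical lemma.

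\begin{lemma}[Zahorski \cite{Zahorski}; see {\cite[Ch.~2]{Bruckner}}]\label{lem:zahorski}
Let $A\subset\R$ be an $F_\sigma$ set having density $1$ at each of its points. There is an approximately continuous function $z$ with $0<z\le1$ on $A$ and $z=0$ outside $A$.
\end{lemma}

Recall also that a bounded approximately continuous function is at every point the derivative of its indefinite integral.

\begin{proof}[Proof of Theorem~\ref{thm:nowhere}]
We build $K$ from terms $f\otimes g+g\otimes f$ with $f'g'=0$. Such a term has zero cross derivative on the diagonal. It is nearly a kernel when $f$ and $g$ are uniformly close, and its small negative part will be cancelled by later terms.

\emph{Step 1. Approximation with disjointly supported derivatives.} Put $\ell_k=2^{-4^k}$ for $k\ge0$. For $k\ge2$, let
\[
G_k=\bigcup_{j\in\Z}\big(j\ell_k,(j+4^{-k})\ell_k\big),\qquad A_k=G_k\setminus\bigcup_{i>k}G_i .
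\]
The sets $A_k$ are pairwise disjoint. For $i>k$, the length $4^{-k}\ell_k$ is an integer multiple of $\ell_i$. Hence $A_k$ is $\ell_k$-periodic, and it fills a proportion at least $4^{-k}(1-\sum_{i>k}4^{-i})\ge4^{-k}/2$ of each period.

By the Lebesgue density theorem, $A_k\cap(0,\ell_k)$ has a subset of the same measure to which Lemma~\ref{lem:zahorski} applies. Replace the resulting $z$ by $z^{1/N}$ with $N$ large, extend it periodically, and normalize. We obtain an approximately continuous $\ell_k$-periodic function $\chi_k$, of mean $1$, such that
\[
0\le\chi_k\le4^{k+1}\mathbf 1_{A_k}.
\]
For a bounded Lipschitz function $r$ and $x\in[j\ell_k,(j+1)\ell_k]$, put
\[
T_kr(x)=r(j\ell_k)+\frac{r((j+1)\ell_k)-r(j\ell_k)}{\ell_k}\int_{j\ell_k}^x\chi_k .
\]
Since $\chi_k$ vanishes on $\ell_k\Z$, the function $T_kr$ is differentiable everywhere. Its derivative vanishes outside $A_k$. It is monotone on each cell and agrees with $r$ on $\ell_k\Z$. Therefore
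\begin{equation}\label{eq:T}
\|T_kr\|_\infty\le\|r\|_\infty,\qquad\|T_kr-r\|_\infty\le\ell_k\Lip r,\qquad\Lip T_kr\le4^{k+1}\Lip r .
\end{equation}

\emph{Step 2. Definition of $K$.} For $n\ge1$, put $\Lambda_n=2^{4n^2}$ and $w_n(x)=\Lambda_n\dist(x,\ell_{2n-2}\Z)$. We define finite lists of functions $\mathcal R_n$, starting from $\mathcal R_1=(w_1)$. To each entry $r$ of $\mathcal R_n$ we attach
\[
f_r=T_{2n}r,\qquad g_r=T_{2n+1}r .
\]
The list $\mathcal R_{n+1}$ consists of $w_{n+1}$ and of the functions $f_r-r$ and $g_r-r$, for $r\in\mathcal R_n$. Thus $\mathcal R_n$ has $2^n-1$ entries. As $(1+4^{2n+2})\Lambda_n\le\Lambda_{n+1}$, induction and \eqref{eq:T} give
\[
\Lip r\le\Lambda_n,\qquad\|r\|_\infty\le\Lambda_n\ell_{2n-2}\qquad(r\in\mathcal R_n).
\]
The functions $f_r$ and $g_r$ satisfy the same uniform bound, and their Lipschitz constants are at most $\Lambda_{n+1}$. Define
\[
K=\sum_{n\ge1}\ \sum_{r\in\mathcal R_n}\big(f_r\otimes g_r+g_r\otimes f_r\big).
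\]
Since $\ell_{2n-2}=2^{-16^{n-1}}$, we have $\sum_n2^n\Lambda_{n+1}\Lambda_n\ell_{2n-2}<\infty$. So this series and the series of its first partial derivatives converge uniformly. Hence $K$ is bounded and Lipschitz, and
\begin{equation}\label{eq:dK}
\partial_xK(x,y)=\sum_{n\ge1}\ \sum_{r\in\mathcal R_n}\big(f_r'(x)g_r(y)+g_r'(x)f_r(y)\big).
\end{equation}
A point $x$ belongs to at most one of the sets $A_k$. For fixed $x$, the sum \eqref{eq:dK} is therefore finite, and
\[
\partial_y\partial_xK(x,y)=\sum_{n\ge1}\ \sum_{r\in\mathcal R_n}\big(f_r'(x)g_r'(y)+g_r'(x)f_r'(y)\big).
\]
By symmetry, $\partial_x\partial_yK$ is given by the same expression. It vanishes for $y=x$, because $A_{2n}\cap A_{2n+1}=\emptyset$. This proves (a) and (b).

\emph{Step 3. Positivity.} Write $[f]=f\otimes f$. For any three functions $f,g,r$,
\[
f\otimes g+g\otimes f=[r]+[f+g-r]-[f-r]-[g-r].
\]
The negative terms of level $n$ cancel against terms $[r]$ of level $n+1$. The sum of the first $N$ levels of $K$ is thus
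\[
\sum_{n\le N+1}[w_n]+\sum_{n\le N}\ \sum_{r\in\mathcal R_n}[f_r+g_r-r]-\sum_{r\in\mathcal R_{N+1}}[r].
\]
The last sum tends uniformly to $0$. Hence $K$ is a kernel and $K\succeq\sum_n[w_n]$.

\emph{Step 4. Proof of (c).} Since $\sum_n\Lambda_n^{-2}\le1$, the function
\[
w=\sum_{n\ge1}\frac{w_n}{\Lambda_n}=\sum_{n\ge1}\dist(\cdot,\ell_{2n-2}\Z)
\]
satisfies $[w]\preceq K$, and so $w\in\HS$. We conclude by the usual argument for functions of Takagi--van der Waerden type. Given $x$, take a closed interval containing $x$ whose endpoints are consecutive multiples of $\ell_{2n-2}/2$. On this interval, the first $n$ terms of $w$ are affine with slopes $\pm1$. The other terms vanish at both endpoints. The difference quotient of $w$ over the interval is therefore an integer with the parity of $n$. It has no finite limit, so $w$ is not differentiable at $x$. Finally, differentiability in quadratic mean at $x$ would make every function of $\HS$ differentiable at $x$.
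\end{proof}

\begin{remark}
The same construction works with continuous functions $\chi_k$ vanishing outside $G_k\setminus G_{k+1}$. The kernel is then of class $C^1$, and (c) still holds. Almost every $x$ lies in only finitely many $G_k$. At such a point \eqref{eq:dK} is a finite sum, and $q(x)=0$. So the exceptional set $S$ in Theorem~\ref{thm:main} cannot be an arbitrary set of measure zero.
\end{remark}

\section{Mean embedding and absolute integrability}

Let $(\X,P)$ be a probability space. We call a kernel on $\X$ \emph{admissible} if its RKHS is separable and consists of measurable functions. The map $\Phi(x)=K(x,\cdot)$ is then strongly measurable, and $K$ is jointly measurable. A mean embedding is a vector $\mu_P\in\HS$ such that every $f\in\HS$ is integrable, with $\int f\,dP=\langle f,\mu_P\rangle$. By the closed graph theorem, it exists if and only if $\HS\subset L^1(P)$ (see \cite{CDT} and \cite[Prop.~2.2]{LMO}), that is, if and only if
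\[
J(K)=\sup_{\|f\|\le1}\int|f|\,dP
\]
is finite.

The condition $\iint|K|\,dP\,dP<\infty$ is sufficient \cite{CDT,Barp}, and \cite{EGR} proves the corresponding statement for improper Riemann integrals. Bisiacco and Pillonetto \cite{BP} showed that it is not necessary. We prove that it still accounts for every case, because it holds for a larger kernel. The tool is the little Grothendieck theorem, which Hinrichs \cite{Hinrichs} used for importance sampling in RKHS. We state it in its dual matrix form.

\begin{proposition}[Little Grothendieck theorem; see \cite{Nesterov,Pisier}]\label{prop:GT}
For every positive semidefinite matrix $A$ of size $N$, there is a diagonal matrix $D\succeq A$ with
\[
\tr D\le\frac\pi2\max_{s\in\{-1,1\}^N}s^{\top}As .
\]
\end{proposition}

\begin{theorem}\label{thm:mean}
Let $K$ be an admissible kernel. The mean embedding of $P$ exists if and only if there is an admissible kernel $K'\succeq K$ with $\iint|K'|\,dP\,dP<\infty$. More precisely,
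\begin{equation}\label{eq:mean}
J(K)^2\le\inf_{K'\succeq K}\iint|K'|\,dP\,dP\le\frac\pi2\,J(K)^2 ,
\end{equation}
where $K'$ ranges over admissible kernels. The upper bound remains true if $K'$ is required to be pointwise nonnegative and, when $\X$ is a topological space and $K$ is continuous, to be continuous.
\end{theorem}

\begin{proof}
Let $K'\succeq K$ be admissible, and let $f\in\HS$ with $\|f\|\le1$. Then $f$ is in the unit ball of the RKHS of $K'$. Put $A_n=\{x:K'(x,x)\le n\}$. In that space, the Bochner integral $\int_{A_n}\operatorname{sign}f(x)\,K'(x,\cdot)\,dP(x)$ has squared norm at most $\iint|K'|\,dP\,dP$. Its inner product with $f$ is $\int_{A_n}|f|\,dP$. Letting $n\to\infty$ gives the lower bound.

For the upper bound, assume that $J=J(K)$ is finite, and fix $\varepsilon>0$. Choose a locally finite continuous partition of unity $(\varphi_i)_{i\ge1}$ on the separable metric space $\HS$, such that $\varphi_i$ is supported in a ball of radius $\varepsilon$ with center $z_i$. Put
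\[
\psi_i=\varphi_i\circ\Phi,\qquad\Phi_1=\sum_i\psi_iz_i,\qquad\Phi_2=\Phi-\Phi_1,\qquad K_j(x,y)=\langle\Phi_j(x),\Phi_j(y)\rangle .
\]
Then $\|\Phi_2\|\le\varepsilon$, so that $|K_2|\le\varepsilon^2$. Moreover,
\[
K\preceq(1+\varepsilon)K_1+(1+1/\varepsilon)K_2 .
\]
Define the positive numbers $p_i=\int\psi_i\,dP+\varepsilon2^{-i}/(1+\|z_i\|)$. For $\|f\|\le1$,
\[
\sum_ip_i|\langle f,z_i\rangle|\le\int\sum_i\psi_i\,(|f|+\varepsilon)\,dP+\varepsilon\le J+2\varepsilon .
\]
Hence $\|\sum_{i\le N}s_ip_iz_i\|\le J+2\varepsilon$ for all $N$ and all signs $s_i$. Apply Proposition~\ref{prop:GT} to the Gram matrix of $(p_iz_i)_{i\le N}$, and let $N\to\infty$ along a subsequence on which each diagonal entry converges. We obtain numbers $\lambda_i\ge0$ such that, for all finitely supported sequences $(c_i)$,
\[
\Big\|\sum_ic_iz_i\Big\|^2\le\sum_i\frac{\lambda_i}{p_i^2}\,c_i^2,\qquad\sum_i\lambda_i\le\frac\pi2(J+2\varepsilon)^2 .
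\]
It follows that
\[
K_1\preceq K_1':=\sum_i\frac{\lambda_i}{p_i^2}\,\psi_i\otimes\psi_i,\qquad\iint K_1'\,dP\,dP\le\sum_i\lambda_i .
\]
The kernel
\[
K'=(1+\varepsilon)K_1'+(1+1/\varepsilon)(K_2+\varepsilon^2)
\]
is admissible and nonnegative, and $K'\succeq K$. It is a continuous function of $(\Phi(x),\Phi(y))$, so it is continuous if $K$ is. Its integral is at most $(1+\varepsilon)\big(\frac\pi2(J+2\varepsilon)^2+2\varepsilon\big)$. We conclude by letting $\varepsilon\to0$.
\end{proof}

In Theorem~\ref{thm:mean} the space has to be enlarged, as our last example shows.

\begin{example}[A space of integrable functions with no absolutely integrable kernel]\label{ex:hadamard}
Let $P$ have a positive continuous density on $\R$. Choose smooth nonnegative bumps $b_{n,i}$, for $n\ge1$ and $1\le i\le4^n$, supported in distinct intervals $(j,j+1)$ with $j\in\Z$, and such that $\int b_{n,i}\,dP=1$. Let $U_n$ be the normalized Sylvester--Hadamard matrix of size $4^n$. It is symmetric and orthogonal, its entries are $\pm2^{-n}$, and its trace is zero. So $\Pi_n=(I+U_n)/2$ is an orthogonal projection of rank $4^n/2$. Consider the smooth kernel
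\[
K=\sum_{n\ge1}8^{-n}\sum_{i,j}(\Pi_n)_{ij}\,b_{n,i}\otimes b_{n,j}.
\]
Its RKHS consists of the functions $f=\sum_{n,i}\xi_{n,i}b_{n,i}$ with $U_n\xi_n=\xi_n$ and $\|f\|^2=\sum_n8^n|\xi_n|^2<\infty$. The mean embedding exists, since
\[
\int|f|\,dP=\sum_{n,i}|\xi_{n,i}|\le\sum_n2^n|\xi_n|\le\|f\| .
\]
Now let $K'$ be any kernel whose RKHS contains exactly the same functions. Then $K'\succeq cK$ for some $c>0$. On the supports of the bumps of level $n$, it has the form $\sum_{i,j}A_{ij}\,b_{n,i}\otimes b_{n,j}$, with $U_nA=A$ and $A\succeq c\,8^{-n}\Pi_n$. Therefore
\[
\sum_{i,j}|A_{ij}|\ge2^n\tr(U_nA)=2^n\tr A\ge\frac c2 .
\]
The left-hand side is the integral of $|K'|$ over this block. Summing over $n$ gives $\iint|K'|\,dP\,dP=\infty$.
\end{example}

\end{document}
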